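# Decomposition Schemes for Saddle Points of Quasi-Convex-Concave Functions without Norm Compactness

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A decomposition method looks for a saddle point of $\varphi:X\times Y\to\mathbb R$ by collecting auxiliary points. A master program proposes an iteration point which passes the saddle point test against the auxiliary points found so far. A subprogram, possibly regularized, then searches for a new point against which the test fails.

Oettli [20, Theorem 1], extending work of Auslender [4], proved for continuous quasi-convex-concave $\varphi$ that the iteration points have cluster points and that these are saddle points. His hypotheses confine both the iteration points and the auxiliary points to norm compact sets. The later results for double and multiple oracle methods in [1, 16] also assume compactness and give convergent subsequences. In [3] compactness is replaced by finiteness of a combinatorial dimension, and approximate equilibria in mixed strategies are obtained. The extragradient method of [24] is finite-dimensional and needs the function $\Phi(\cdot,\zeta)$ defined below to be quasiconvex, which it need not be here.

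We show that norm compactness becomes unnecessary if the master program selects a solution of nearly least norm. Our Theorem 1 contains Oettli's theorem and has the following consequence. Let $X$ and $Y$ be closed convex sets, bounded or not, in reflexive Banach spaces, and let $\varphi$ be quasi-convex-concave and uniformly continuous on bounded sets. Then, for suitable equivalent norms and an explicit regularizer, *the whole sequence converges in norm to the saddle point of least norm whenever a saddle point exists, and it tends to infinity otherwise.* In a nonreflexive space no method depending in a Borel way on the data converges on all solvable problems (Theorem 2).

The price is that the master program ranges over all of $X\times Y$. For weakly compact domains, Section 4 gives a variant with finite-dimensional master programs which attains any prescribed accuracy. For uniformly convex spaces, Section 5 gives a norm convergent scheme with bounded storage, without the unimodality assumed for this purpose in [20]. For Lipschitz functions its iteration bound is independent of the dimension, and its order is optimal among deterministic methods in $\ell^q$, $2\le q<\infty$. Section 6 treats Nash equilibria in finite dimension.

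Least-norm points of outer approximations go back to Haugazeau [10]; see [8] for reflexive spaces and [5] for bundle methods. Those works concern convex problems, whereas the feasible set of our master program need not be convex. Section 5 uses the brackets and aggregated half-spaces of level methods [17, 14, 6], and radius doubling as in [7]. In Hilbert space, with exact unregularized subprograms, the order $\varepsilon^{-2}$ alone can also be obtained by applying quasiconvex subgradient methods [15] to the primal and dual problems separately.

## 2. Preliminaries

Throughout Sections 2–5 we assume

**(H1)** $X$ and $Y$ are nonempty closed convex subsets of real normed spaces $E$ and $F$. The function $\varphi$ is continuous, quasiconvex in $x$ and quasiconcave in $y$.

Let $Z:=X\times Y$, with $\|(x,y)\|:=\max\{\|x\|,\|y\|\}$. For $z=(x,y)$ and $\zeta=(\xi,\eta)$ put
$$\Phi(z,\zeta):=\varphi(x,\eta)-\varphi(\xi,y),\qquad M(\xi):=\sup_{y\in Y}\varphi(\xi,y),\qquad m(\eta):=\inf_{x\in X}\varphi(x,\eta).$$
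The set of saddle points is
$$Z^*:=\{\zeta\in Z\mid \Phi(z,\zeta)\ge0\ \ \forall z\in Z\}.$$
If it is nonempty and $v$ is the saddle value, then $Z^*=X^*\times Y^*$ with the closed convex sets $X^*=\{M\le v\}$ and $Y^*=\{m\ge v\}$. By Sion's theorem [21], $\varphi$ has a saddle point on every product of nonempty compact convex subsets of $X$ and $Y$.

Closed convex sets are weakly closed. Hence $\varphi(x,\cdot)$ and $-\varphi(\cdot,y)$ are weakly upper semicontinuous, and so is $\Phi(z,\cdot)$. We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence.

Fix a finite, possibly empty, set $Z^0\subset Z$, and let $S:=\{\zeta\in Z\mid\Phi(z,\zeta)\ge0\ \forall z\in Z^0\}$. The master program will use a selection function $\omega$.

**(H2)** $\omega:Z\to[0,\infty)$ is continuous, and for sequences $\{\zeta^k\}$ in $S$:

a) if $\{\omega(\zeta^k)\}$ is bounded, then $\{\zeta^k\}$ has a weakly convergent subsequence;

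b) if $\zeta^k\rightharpoonup\zeta$ and $\limsup\omega(\zeta^k)\le\omega(\zeta)$, then $\zeta^k\to\zeta$.

The subprogram will use a regularizer, that is, a function $H:Z\times Z\to[0,\infty]$ with $H(z,z)=0$. Put
$$\tau(\zeta):=\inf_{z\in Z}(\Phi+H)(z,\zeta)\in[-\infty,0].$$
For $H=0$ the number $-\tau(\zeta)$ is the duality gap $M(\xi)-m(\eta)$.

**(H3)** Whenever $\zeta^k\in S$ and $\zeta^k\to\zeta$:

a) $\tau(\zeta^k)\to0$ implies $\zeta\in Z^*$;

b) $\sup_k(\Phi+H)(z^k,\zeta^k)<0$ implies $\Phi(z^k,\zeta^k)-\Phi(z^k,\zeta)\to0$.

**Example.** In [20] it is assumed that $S$ is compact, that $\tau$ is upper semicontinuous and vanishes only on $Z^*$, and that the sets $\{z\mid(\Phi+H)(z,\zeta)\le0\}$, $\zeta\in S$, lie in one compact set $K$. Then (H2) holds with $\omega=0$, and (H3)a) is immediate. Condition (H3)b) follows from the uniform continuity of $\Phi$ on $K\times S$.

The next two lemmas verify the hypotheses without norm compactness. Call a closed convex set *boundedly weakly compact* if its intersections with closed balls are weakly compact. In a reflexive space every closed convex set has this property.

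**Lemma 1.** *Let $E,F$ be Banach spaces and let $X,Y$ be boundedly weakly compact. There are equivalent norms $|\cdot|$ on the closed linear spans of $X$ and $Y$, independent of $\varphi$, such that*
$$\omega(\xi,\eta):=|\xi|^2+|\eta|^2 \tag{1}$$
*satisfies (H2), even with $Z$ in place of $S$. If $Z^*\ne\emptyset$, then $\omega$ has exactly one minimizer on $Z^*$. In uniformly convex spaces the given norms may be used.*

Proof. The intersection of $X$ with a sufficiently large ball is weakly compact and has the same linear span as $X$. By Troyanski's theorem [23], a Banach space generated by a weakly compact set has an equivalent locally uniformly convex norm. Such a norm is strictly convex, and $\xi^k\rightharpoonup\xi$ together with $|\xi^k|\to|\xi|$ implies $\xi^k\to\xi$. We treat $Y$ in the same way.

Now (H2)a) follows from the Eberlein–Šmulian theorem. Both terms in (1) are weakly lower semicontinuous. In the situation of (H2)b), each therefore converges to its value at $\zeta$, and so $\zeta^k\to\zeta$. Finally, $X^*$ and $Y^*$ have points of least norm by weak compactness, and these are unique by strict convexity. q.e.d.

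In Section 5 we need a stronger form of (H3).

**(H4)** For all bounded sequences $\{\zeta^k\}$, $\{\tilde\zeta^k\}$ in $Z$:

a) $\tau(\zeta^k)\to0$ and $\zeta^k\rightharpoonup\zeta$ imply $\zeta\in Z^*$;

b) $\sup_k(\Phi+H)(z^k,\zeta^k)<0$ and $\|\zeta^k-\tilde\zeta^k\|\to0$ imply $\Phi(z^k,\zeta^k)-\Phi(z^k,\tilde\zeta^k)\to0$.

**Lemma 2.** *Let $\varphi$ be uniformly continuous on bounded sets. Then (H4), and hence (H3), holds in each of the following cases:*

*(i) $H=0$, and $\varphi$ is uniformly continuous on $Z$;*

*(ii) $H(z,\zeta)=c\,(\|x-\xi\|^2+\|y-\eta\|^2)$ with $c>0$, and $\varphi$ is convex-concave;*

*(iii) with no further assumption on $\varphi$, $H$ is defined by*
$$(\Phi+H)(z,\zeta)=\max\Big\{\Phi(z,\zeta),\,-\frac1{1+\|z\|}\Big\}. \tag{2}$$

Proof. We first check (H4)a). In cases (i) and (iii), $(\Phi+H)(z,\cdot)$ is weakly upper semicontinuous. Thus $(\Phi+H)(z,\zeta)\ge\lim\tau(\zeta^k)=0$, which forces $\Phi(z,\zeta)\ge0$. In case (ii), testing with $\zeta^k+t(z-\zeta^k)$ for $0<t\le1$ gives
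$$\tau(\zeta^k)\le t\,\Phi(z,\zeta^k)+t^2H(z,\zeta^k).$$
Let $k\to\infty$, divide by $t$, and let $t\to0$. Again $\Phi(z,\zeta)\ge0$.

Condition (H4)b) is clear in case (i). In the other cases it suffices to show that $\{z^k\}$ is bounded. In case (iii) this is read off from (2). In case (ii), $\varphi$ is bounded on bounded convex sets, so there is $C$ with $\Phi(z,\zeta^k)\ge-C$ whenever $\|z-\zeta^k\|\le1$. By convexity, $\Phi(z,\zeta^k)\ge-C\|z-\zeta^k\|$ whenever $\|z-\zeta^k\|\ge1$. Hence $\|z^k-\zeta^k\|\le\max\{1,C/c\}$. q.e.d.

## 3. Decomposition Principle

Fix $\theta\in(0,1]$ and tolerances $\varepsilon_n\ge0$ with $\varepsilon_n\to0$.

**The decomposition method.** In iteration $n\ge1$, take a finite set $Z^n\subset Z$ containing $Z^{n-1}$ and the earlier auxiliary points $z^1,\dots,z^{n-1}$. Let
$$S_n:=\{\zeta\in Z\mid\Phi(z,\zeta)\ge0\ \ \forall z\in Z^n\}.$$

*Master program:* find
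$$\zeta^n\in S_n\quad\text{with}\quad\omega(\zeta^n)\le\inf_{S_n}\omega+\varepsilon_n. \tag{3}$$

*Subprogram:* find $z^n\in Z$ with
$$\tau_n:=(\Phi+H)(z^n,\zeta^n)\le\max\{\theta\,\tau(\zeta^n),-1\}. \tag{4}$$

Sion's theorem, applied to a product of polytopes containing $Z^n$, shows that $S_n\neq\emptyset$. Thus both steps can always be carried out if $\varepsilon_n>0$ and $\theta<1$; when $\tau(\zeta^n)=0$, take $z^n=\zeta^n$. By (4) we have $\tau_n\le0$, and $\tau_n\to0$ along a subsequence implies $\tau(\zeta^n)\to0$ along it.

**Theorem 1.** *Assume (H1), (H2), (H3).*

*a) If $Z^*\ne\emptyset$, then $\{\zeta^n\}$ is relatively compact in norm, and each of its cluster points is a saddle point minimizing $\omega$ over $Z^*$. Moreover $\tau_n\to0$ and $\tau(\zeta^n)\to0$.*

*b) If $Z^*=\emptyset$, then $\omega(\zeta^n)\to\infty$.*

Proof. Consider any subsequence along which $\omega(\zeta^n)$ is bounded. Since $S_n\subset S$, (H2)a) gives a further subsequence, indexed by $n\in J$, with $\zeta^n\rightharpoonup\zeta^*$. The sets $S_k$ are weakly closed and decreasing, so
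$$\zeta^*\in S_k\quad\text{for all }k. \tag{5}$$
Thus $\zeta^*$ is feasible in every master program, and (3) gives $\omega(\zeta^n)\le\omega(\zeta^*)+\varepsilon_n$. By (H2)b), $\zeta^n\to\zeta^*$ along $J$.

From (5) we also have $\Phi(z^n,\zeta^*)\ge0$. Since $H\ge0$,
$$\tau_n\ge\Phi(z^n,\zeta^n)-\Phi(z^n,\zeta^*).$$
If $\tau_n\le-c<0$ for infinitely many $n\in J$, then along those indices the right side tends to zero by (H3)b), which is impossible. Hence $\tau_n\to0$ and $\tau(\zeta^n)\to0$ along $J$. By (H3)a), $\zeta^*\in Z^*$. This proves b).

Now let $Z^*\ne\emptyset$. Since $Z^*\subset S_n$,
$$\omega(\zeta^n)\le\inf_{Z^*}\omega+\varepsilon_n. \tag{6}$$
The preceding argument therefore applies to every subsequence. This proves relative compactness, that all cluster points lie in $Z^*$, and both limit relations. Minimality follows from (6) and the continuity of $\omega$. q.e.d.

Every sequence generated by the method of [20] satisfies (3) and (4) with $\omega=0$, $\theta=1$ and $Z^n=Z^0\cup\{z^1,\dots,z^{n-1}\}$. By the example in Section 2, Theorem 1 thus contains [20, Theorem 1]. Together with Lemmas 1 and 2 it gives the following.

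**Corollary.** *Assume (H1). Let $X,Y$ be boundedly weakly compact subsets of Banach spaces, and let $\varphi$ be uniformly continuous on bounded sets. Choose $\omega$ by (1), and $H$ by (2) or by another applicable case of Lemma 2. If $Z^*\ne\emptyset$, then the whole sequence $\{\zeta^n\}$ converges in norm to the minimizer of $\omega$ on $Z^*$. Otherwise $\|\zeta^n\|\to\infty$.*

In finite dimension the corollary asks nothing of the problem beyond (H1).

**Example.** The selection in (3) cannot be omitted, even for a biaffine function on bounded sets in Hilbert space. Let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$, and put
$$X=Y=\Big\{x\in\ell^2\ \Big|\ x\ge0,\ \sum_{i\ge0}x_i\le1\Big\},\qquad
\varphi(x,y)=\sum_{i\ge1}(x_iy_{i+1}-x_{i+1}y_i)+\frac{y_0-x_0}2 .$$
Then $\varphi(x,y)=-\varphi(y,x)$, and $(e_0,e_0)$ is a saddle point. For $n\ge1$, the function $\varphi(e_n,\cdot)$ is nonpositive on $\operatorname{conv}\{e_1,\dots,e_n\}$ and attains its maximum $1$ over $Y$ only at $e_{n+1}$.

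Starting from $Z^0=\{(e_1,e_1)\}$, the classical method with $H=0$ and exact saddle points on the convex hulls can therefore produce $\zeta^n=(e_n,e_n)$. The gap is always $2$, there is no norm cluster point, and the weak limit $(0,0)$ is not a saddle point.

**Remark.** Suppose $Z^n=X^n\times Y^n$ is nonempty. Put $M_n:=\max_{y\in Y^n}\varphi(\cdot,y)$ and $m_n:=\min_{x\in X^n}\varphi(x,\cdot)$. Then
$$S_n=\bigcup_{\alpha\in\mathbb R}\{M_n\le\alpha\}\times\{m_n\ge\alpha\}.$$
With (1), the master program is thus a search over one real parameter, with two independent convex projections for each value.

The weak compactness in the corollary cannot be dropped, even if $\varphi$ does not depend on $y$. The proof codes trees into a basic sequence. This is a familiar device; compare Kaufman's non-Borel sets of norm attaining functionals [12].

**Theorem 2.** *Let $X$ be a closed convex subset of a Banach space $E$ which is not boundedly weakly compact. There are a compact metric space $\mathcal T$ and a continuous function $g:\mathcal T\times X\to\mathbb R$, convex and 2-Lipschitz in $x$, for which no sequence of Borel maps $\xi^n:\mathcal T\to X$ with separable ranges has the following property: whenever $g(T,\cdot)$ attains its minimum, $\{\xi^n(T)\}$ is relatively compact and all its cluster points are minimizers.*

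Proof. The set $X$ contains a bounded sequence without weakly convergent subsequences. By the Kadec–Pełczyński theorem [2, Theorem 1.5.6], a bounded set which stays away from $0$ and is not relatively weakly compact contains a basic sequence. We may therefore take our sequence to be basic. It is not weakly null, so after passing to a subsequence there is $f\in E^*$ which is at least $1$ on every term.

Index the terms as $e_s$, where $s$ runs through the finite sequences of natural numbers. Let $t_s\in E^*$ extend the coefficient functionals, put $p_s:=f(e_s)t_s$, and let $K\subset X$ be the closed convex hull of the $e_s$. On $K$ we have
$$p_s\ge0,\qquad\sum_sp_s=f\ge1 .$$
Any subsum and its complementary subsum are lower semicontinuous on $K$ and add up to $f$, so both are continuous. Consequently
$$D:=\Big\{x\in K\ \Big|\ p_s(x)\le2\sum_{i\in\mathbb N}p_{(s,i)}(x)\ \ \forall s\Big\}$$
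is closed and convex.

Let $s_0,s_1,\dots$ be the initial segments of an infinite sequence. Then $D$ contains the point
$$\lambda\sum_{k\ge0}2^{-k}e_{s_k}/f(e_{s_k}), \tag{7}$$
where $\lambda$ makes the coefficients add up to $1$. Conversely, if $x\in D$, then some $p_s(x)$ is positive, and each $s$ with $p_s(x)>0$ has a successor $(s,i)$ with the same property.

Let $\mathcal T$ be the compact space of trees, that is, of sets of finite sequences closed under taking initial segments. Choose $c_s>0$ with $\sum c_s\|t_s\|\le1$, and define
$$g(T,x):=\operatorname{dist}(x,D)+\sum_{s\notin T}c_s|t_s(x)|.$$
This function is nonnegative, continuous, and convex and 2-Lipschitz in $x$. By (7) and the observation following it, $g(T,\cdot)$ has a zero if and only if $T$ has an infinite branch.

Suppose that maps $\xi^n$ with the stated property exist. Then $T$ has an infinite branch if and only if $\{\xi^n(T)\}$ is totally bounded and $g(T,\xi^n(T))\to0$. This is a Borel condition on $T$. But the set of trees with an infinite branch is not Borel [13, Theorem 27.1]. q.e.d.

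## 4. A variant with finite-dimensional master programs

Let $X,Y$ be weakly compact subsets of Banach spaces, let $\varphi$ be uniformly continuous, and take $\omega$ from (1). Fix $\lambda>0$ and $z^0\in Z$. With $z^k=(x^k,y^k)$, put
$$\Omega^n:=\operatorname{conv}\{x^0,\dots,x^{n-1}\}\times\operatorname{conv}\{y^0,\dots,y^{n-1}\},$$
$$G_n(\zeta):=\max\{0,-\Phi(z^0,\zeta),\dots,-\Phi(z^{n-1},\zeta)\}.$$
Let $\zeta^n$ minimize $G_n+\lambda\omega$ over $\Omega^n$, and let $z^n$ minimize $\Phi(\cdot,\zeta^n)$ over $Z$. Both minima are attained.

**Theorem 3.** *Under these assumptions, $\limsup_n\big(M(\xi^n)-m(\eta^n)\big)\le\lambda\sup_Z\omega$.*

Proof. Let $\gamma_n$ be the minimal value in the master program. By Sion's theorem $G_n$ has a zero in $\Omega^n$, so $\gamma_n\le\lambda\sup_Z\omega$. The function $G:=\sup_nG_n$ is finite and continuous, because $\varphi$ is bounded and uniformly continuous. Let $\Omega$ be the closure of $\bigcup\Omega^n$. Then
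$$\limsup\gamma_n\le G(\zeta)+\lambda\omega(\zeta) \tag{8}$$
holds on $\bigcup\Omega^n$, and by continuity on $\Omega$.

Every subsequence has a further subsequence with $\zeta^n\rightharpoonup\zeta^*\in\Omega$. The $G_k$ are weakly lower semicontinuous and increasing, so along it
$$G(\zeta^*)\le\liminf G_n(\zeta^n)\le\lambda\sup_Z\omega .$$
The first inequality and (8) give $\limsup\omega(\zeta^n)\le\omega(\zeta^*)$. Hence $\zeta^n\to\zeta^*$ by Lemma 1, and
$$M(\xi^n)-m(\eta^n)=-\Phi(z^n,\zeta^n)\le G(\zeta^n)\to G(\zeta^*).$$
q.e.d.

## 5. Deletion of auxiliary points

For the scheme of this section, let $E,F$ be nonzero uniformly convex Banach spaces, let $\varphi$ be uniformly continuous on bounded sets, and assume (H4). After a translation, $0\in X$ and $0\in Y$.

Choose a function $\delta$ with $\delta(0)=0$ such that $\delta(t)/t$ is positive and nondecreasing for $t>0$, and such that
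$$\|(p+p')/2\|\le1-\delta(\|p-p'\|)$$
in the unit balls of both spaces. The moduli of convexity supply such a function [18, Section 1.e]. In $L^q$, $2\le q<\infty$, Clarkson's inequality allows $\delta(t)=(t/2)^q/q$.

A *marker* in $X$ is a closed convex set $D\subset X$ together with its point $p$ of least norm. Initially $D=X$ and $p=0$. Given a radius $\rho$, an *update* by a closed convex set $C\subset X$ *fails* if $D\cap C$ has no point of norm at most $\rho$. Otherwise the new marker consists of the point $p'$ of least norm in $D\cap C$ and the set
$$D':=\{x\in X\mid j(x)\ge\|p'\|\}.$$
Here $j\in E^*$ satisfies $\|j\|\le1$ and $j\ge\|p'\|$ on $D\cap C$. Such a $j$ exists by separation; if $p'=0$, take $j=0$. A marker is thus stored as one point and one functional. Markers in $Y$ are defined likewise.

**Lemma 3.** *Consider consecutive updates of an initial marker, up to the first failure if there is one.*

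*a) If a point $x$ with $\|x\|\le\rho$ lies in all the sets $C$ used, then no update fails, and $\|p\|\le\|x\|$ throughout.*

*b) The sum of $\delta(\|p'-p\|/\rho)$ over the successful updates is at most $1$.*

Proof. Part a) follows from $D'\supset D\cap C$. For b), let $r:=\|p'\|$, so that $\|p\|\le r\le\rho$. If $r=0$, the term vanishes. Otherwise, since $(p+p')/2\in D$,
$$\|p\|\le\|(p+p')/2\|\le r-r\,\delta(\|p'-p\|/r)\le\|p'\|-\rho\,\delta(\|p'-p\|/\rho).$$
Now add these inequalities. q.e.d.

The method consists of *runs* with radii $\rho=\rho_0,2\rho_0,4\rho_0,\dots$, where $\rho_0>0$ is arbitrary. We name markers by their points. A run starts with initial markers $\xi,u$ in $X$ and $\eta,w$ in $Y$, and with the levels
$$\alpha:=\max\{\varphi(0,y)\mid y\in Y,\ \|y\|\le\rho\},\qquad\beta:=\min\{\varphi(x,0)\mid x\in X,\ \|x\|\le\rho\}.$$
Iterations are numbered consecutively through all runs. Iteration $n$ begins with $\zeta^n:=(\xi,\eta)$ and $\Delta_n:=\alpha-\beta\ge0$, and has three steps.

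a) *Subprogram.* Find $z^n=(x^n,y^n)$ satisfying (4).

b) *Level step.* If $\varphi(u,w)\ge(\alpha+\beta)/2$, update $u$ by $\{\varphi(\cdot,w)\le\beta+\Delta_n/3\}$, and in case of failure increase $\beta$ by $\Delta_n/3$. Otherwise update $w$ by $\{\varphi(u,\cdot)\ge\alpha-\Delta_n/3\}$, and in case of failure decrease $\alpha$ by $\Delta_n/3$. After either failure, reset both $u$ and $w$ to initial markers.

c) *Master program.* Update $\xi$ by $\{\varphi(\cdot,y^n)\le\alpha\}$ and $\eta$ by $\{\varphi(x^n,\cdot)\ge\beta\}$. If either update fails, the run ends.

The auxiliary point is then deleted. Only four markers and three numbers pass to the next iteration.

**Theorem 4.** *Make the assumptions of this section. If $Z^*=\emptyset$, every run ends. If $Z^*\ne\emptyset$, let $\zeta^*=(\xi^*,\eta^*)$ consist of the points of least norm in $X^*$ and $Y^*$. Then the first run with $\rho\ge\|\zeta^*\|$ is reached and never ends, $\zeta^n\to\zeta^*$ in norm, and $\tau_n\to0$.*

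Proof. Consider first a run which never ends. We claim that $\Delta_n\to0$. Each failure in b) multiplies $\Delta_n$ by $2/3$. If the claim were false, then from some iteration on there would be no failures, and $\Delta_n$ would equal a constant $\Delta>0$. By Lemma 3b) the displacements of $(u,w)$ would tend to zero. But each successful level step changes $\varphi(u,w)$ by at least $\Delta/6$. This contradicts uniform continuity on bounded sets.

Whenever c) succeeds, $\Phi(z^n,\zeta^{n+1})\ge-\Delta_n$, and therefore
$$\tau_n\ge-\Delta_n+\Phi(z^n,\zeta^n)-\Phi(z^n,\zeta^{n+1}). \tag{9}$$
By Lemma 3b), $\|\zeta^{n+1}-\zeta^n\|\to0$. Thus (9) and (H4)b) exclude a subsequence with $\tau_n\le-c<0$, and so $\tau_n\to0$. By reflexivity $\{\zeta^n\}$ has weakly convergent subsequences. By (H4)a) their limits are saddle points of norm at most $\rho$. Hence a run must end unless such a saddle point exists.

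Now let $Z^*\ne\emptyset$ and $\rho\ge\|\zeta^*\|$. We have
$$\varphi(\xi^*,y)\le v\le\varphi(x,\eta^*)\quad\forall(x,y)\in Z. \tag{10}$$
In particular $\beta\le v\le\alpha$ at the start of the run. These inequalities persist. Indeed, if $v\le\beta+\Delta_n/3$, then $\xi^*$ lies in every set used for $u$ since the last reset, and the update of $u$ cannot fail. So $\beta$ is never raised above $v$. In the same way $\alpha$ is never lowered below $v$.

By (10), $\xi^*$ and $\eta^*$ consequently lie in all the respective sets used in c). Lemma 3a) shows that the run never ends and that
$$\|\xi^n\|\le\|\xi^*\|,\qquad\|\eta^n\|\le\|\eta^*\|.$$
Every weak subsequential limit is a saddle point obeying the same bounds, so it equals $\zeta^*$. Hence $\zeta^n\rightharpoonup\zeta^*$. The bounds and uniform convexity give $\zeta^n\to\zeta^*$. q.e.d.

**Rate of convergence.** The scheme uses neither a Lipschitz constant nor a target accuracy. It nevertheless satisfies the following bound.

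**Theorem 5.** *Assume in addition that $Z^*\neq\emptyset$ and that every $\Phi(z,\cdot)$ is $L$-Lipschitz, $L>0$. Let $\bar\rho\le\max\{\rho_0,2\|\zeta^*\|\}$ be the final radius. For every $\varepsilon>0$, the total number of iterations with $\tau_n<-\varepsilon$ is at most*
$$\frac{20}{\delta\big(\varepsilon/(12L\bar\rho)\big)}+\log_2\frac{\bar\rho}{\rho_0}.$$

Proof. The function $\varphi$ is $L$-Lipschitz in each variable. We use repeatedly that $\delta(\kappa t)\ge\kappa\delta(t)$ for $\kappa\ge1$. Fix a run and put $d:=\delta(\varepsilon/(12L\rho))$.

In this run $\Delta_n\le2L\rho$. While $\Delta_n$ has a given value $\Delta>0$, each successful level step moves $u$ or $w$ by at least $\Delta/(6L)$. By Lemma 3b), and since $\delta(1/3)\le1$, the number of iterations beginning with this value is at most
$$1+\frac2{\delta(\Delta/(6L\rho))}\le\frac3{\delta(\Delta/(6L\rho))}.$$
Successive values of $\Delta$ have ratio $2/3$. Summing a geometric series, we find at most $9/d$ iterations with $\Delta_n>\varepsilon/2$.

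Suppose that $\Delta_n\le\varepsilon/2$, that $\tau_n<-\varepsilon$, and that iteration $n$ does not end the run. Then (9) gives $\|\zeta^{n+1}-\zeta^n\|>\varepsilon/(2L)$. By Lemma 3b) this happens at most $2/\delta(\varepsilon/(2L\rho))\le1/d$ times.

The run therefore contributes at most $10/d$ iterations, apart from its last one. Sum over the radii $\rho=2^{-i}\bar\rho$, and note that exactly $\log_2(\bar\rho/\rho_0)$ runs end. q.e.d.

To judge this bound, consider *section methods*. These are deterministic rules which choose points $(x^1,y^1),(x^2,y^2),\dots$ in $Z$. Each choice may depend arbitrarily on the entire functions $\varphi(\cdot,y^i)$ and $\varphi(x^i,\cdot)$ at the earlier points. An output counts as a chosen point. With $H=0$ and fixed rules for its free choices, our scheme is a section method using three points per iteration, namely $\zeta^n$, $z^n$ and $(u,w)$.

The next proof uses a resisting oracle in the sense of [19]. For the related role of Banach space geometry in online convex optimization see [22].

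**Theorem 6.** *Let $X=Y$ be the closed unit ball of a Banach space $E$, and let $N\ge1$. Put $\sigma:=N^{-1/q}$ if $E=\ell^q$ with $2\le q<\infty$, and $\sigma:=1/4$ if $E$ is not superreflexive. In both cases, for every section method there is a quasi-convex-concave $\varphi$, 1-Lipschitz in each variable and having a saddle point, such that*
$$M(x^k)-m(y^k)\ge\sigma\qquad(k=1,\dots,N).$$

Proof. We first choose affine 1-Lipschitz functions $l_k$, depending only on $x^1,\dots,x^k$, such that $l_k(x^k)\le0$ and such that some $\hat x\in X$ satisfies $l_k(\hat x)=\sigma$ for all $k\le N$.

In $\ell^q$, let $l_k$ be the $k$-th coordinate functional with a suitable sign. Let $\hat x$ have the corresponding entries $\pm\sigma$ in its first $N$ coordinates and zeros elsewhere.

If $E$ is not superreflexive, James' characterization [11] gives points $p_i$ and functionals $f_j$ of norm at most $1$, for $1\le i,j\le2^N$, with $f_j(p_i)=1/2$ for $j\le i$ and $f_j(p_i)=0$ for $j>i$. Maintain an interval of indices, initially all of them. At step $k$ let $j$ be the first index of its upper half. If $f_j(x^k)\le1/4$, put $l_k:=f_j-1/4$ and retain the upper half. Otherwise put $l_k:=1/4-f_j$ and retain the lower half. The last remaining index gives $\hat x$.

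Put $a_k:=\min\{\sigma,\max\{0,l_k\}\}$. Construct $b_k$ and $\hat y$ from the points $y^k$ in the same way, and define
$$\varphi(x,y):=\max_{k\le N}\ \min\{\sigma-a_k(x),\,b_1(y),\dots,b_k(y)\}. \tag{11}$$
This function is 1-Lipschitz in each variable and quasiconvex in $x$. The set $\{y\mid\varphi(x,y)\ge t\}$ is either empty or equal to $\{b_1\ge t,\dots,b_k\ge t\}$, where $k$ is the first index with $\sigma-a_k(x)\ge t$. Hence $\varphi$ is quasiconcave in $y$.

Since $b_k(y^k)=0$, the terms of index at least $k$ vanish in $\varphi(\cdot,y^k)$. Since $a_k(x^k)=0$, the $k$-th term dominates all later ones in $\varphi(x^k,\cdot)$. The sections at step $k$ therefore depend only on the functions already chosen, and the adaptive construction is consistent.

Finally, $\varphi\ge0$, $\varphi(\hat x,\cdot)=0$ and $\varphi(x^k,\hat y)=\sigma$. Thus $(\hat x,\hat y)$ is a saddle point, $m(y^k)=0$ and $M(x^k)=\sigma$. q.e.d.

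With $H=0$ and exact subprograms, Theorem 5 gives a gap of at most $\varepsilon$ within $O(\varepsilon^{-q})$ iterations on the unit ball of $\ell^q$. By Theorem 6 this order is optimal for section methods.

Every superreflexive space has an equivalent uniformly convex norm [9]. So for quasi-convex-concave functions on the unit ball of $E$ which are 1-Lipschitz in each variable, a section method reaching gap $\varepsilon$ in a number of steps depending only on $\varepsilon$ exists if and only if $E$ is superreflexive.

**Remark.** Sion's theorem needs only lower semicontinuity in $x$ and upper semicontinuity in $y$, and [20] assumes continuity for the sake of the algorithm. Under Sion's hypotheses alone, no section method can guarantee that the cluster points of its iteration points are saddle points.

To see this, take $X=[0,1]^2$ and $Y=[0,1]$. At step $k$ choose nondegenerate closed intervals $I_k\subset I_{k-1}$ and $J_k\subset J_{k-1}$ in $[0,1]$, of length at most $2^{-k}$, with $x_2^k\notin I_k$ and $y^k\notin J_k$. They shrink to points $c$ and $d$. Use (11) with $N=\infty$ and $\sigma=1$, where $a_k$ and $b_k$ are the indicator functions of $\{x_2\in I_k\}$ and $J_k$. For $p\in\{0,1\}$, redefine
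$$\varphi((x_1,c),d):=|x_1-p|.$$
We have $\varphi(x,d)=1$ for $x_2\ne c$, and $\varphi((x_1,c),y)=0$ for $y\ne d$. Hence all lower level sets in $x$ and all upper level sets in $y$ remain closed and convex.

The sections seen by the method do not depend on $p$, so it produces the same sequence in both cases. That sequence has a cluster point, but the two saddle sets $\{(p,c)\}\times Y$ are disjoint.

## 6. Extension to equilibrium problems

Let $Z=\prod_iZ_i$ be a finite product of nonempty closed subsets of Euclidean spaces, and let $f_i:Z\to\mathbb R$ be continuous cost functions. Write $\zeta_{\sim i}$ for the components of $\zeta$ other than the $i$-th. The Nash equilibria form the set $Z^*$ belonging to the Nikaido–Isoda function
$$\Phi(z,\zeta):=\sum_i\big(f_i(z_i,\zeta_{\sim i})-f_i(\zeta)\big).$$
In [20, Section 6] the $Z_i$ are compact and convex, and each $f_i$ is quasiconvex in its own variable. We assume none of this, so the steps of the method are in general global optimization problems. Apply (3) and (4) with $H$ given by (2), and with $\omega(\zeta)$ the squared Euclidean distance from a point $a$ of the ambient space.

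**Theorem 7.** *If an equilibrium exists, then all $S_n$ are nonempty, $\{\zeta^n\}$ is bounded, and every cluster point is an equilibrium nearest to $a$. For Lebesgue almost every $a$ the whole sequence then converges. If no equilibrium exists, then some $S_n$ is empty or $\|\zeta^n\|\to\infty$.*

Proof. We have $Z^*\subset S_n$. The sets $S_n$ are closed, (H2) holds because the dimension is finite, and the proof of Lemma 2(iii) gives (H3). As long as the $S_n$ are nonempty, the proof of Theorem 1 uses nothing else. This gives all assertions except the one about almost every $a$.

The squared distance to the nonempty closed set $Z^*$ is locally Lipschitz, hence differentiable almost everywhere by Rademacher's theorem. At a point $a$ of differentiability, its gradient equals $2(a-\zeta^*)$ for every nearest point $\zeta^*\in Z^*$. The nearest equilibrium is then unique, so the bounded sequence $\{\zeta^n\}$ has only one cluster point. q.e.d.
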